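\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\RR}{\mathcal R}
\newcommand{\VV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}
\title{Mean-variance portfolio selection with non-linear wealth dynamics and a random interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji, Jin and Shi solved the mean-variance problem with random coefficients and different returns on long and short positions, assuming a deterministic interest rate. We treat random rates, including all bounded predictable ones. If every mean is feasible, we prove that there is no duality gap, although the problem is not convex, and that every efficient strategy is the Riccati feedback of an auxiliary linear market. Efficient strategies exist in three situations: for all means above the riskless one if constant payoffs can be replicated, which covers deterministic rates and complete markets; for all means if the coefficients are independent of the noise of the stocks; and, in any incomplete market, for a generic rate and generic sufficiently large means. Existence does not hold for every rate. We construct an arbitrarily small bounded rate for which no sufficiently large mean has an efficient strategy.

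\textbf{Key words}. mean-variance portfolio selection; non-linear wealth dynamics; random interest rate; Riccati equation; strong duality; Tanaka's equation

\textbf{Mathematics Subject Classification (2020)} 60H10 91G10 93E20

\section{Introduction}

Markowitz's problem \cite{Ma} asks for the strategy of smallest terminal variance among those with a given terminal mean. For linear wealth equations its continuous time version is well understood. See Zhou and Li \cite{ZL} for deterministic coefficients, and Kohlmann and Tang \cite{KT}, Lim \cite{Lim} and \v Cern\'y et al. \cite{CCK} for random coefficients, including a random interest rate. Portfolio constraints are treated in \cite{CS12,CS13,HZ,LH}.

Costly short selling \cite{JK} and price pressure \cite{CC} make the wealth equation non-linear. Ji \cite{Ji} studied such equations in a complete market where part of the initial capital may be left unused. Ji and Shi \cite{JS} and Guan et al. \cite{GSX} solved models with deterministic coefficients. The closest work is that of Ji, Jin and Shi \cite{JJS}. They allow an incomplete market, random coefficients, and different excess returns for long and short positions, and they obtain the efficient strategy and frontier from a Riccati equation. Their interest rate is deterministic. The first question in the concluding section of their arXiv version is how to characterize the optimal portfolio when it is random. We know of no earlier answer.

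The difficulty is a loss of convexity. With a deterministic rate, the optimal wealth stays below the vertex of the quadratic cost. There the cost is decreasing, and a concave drift gives a convex problem. An unhedgeable rate can carry the wealth past the vertex. The investor then wishes to lose money, and the concavity of the drift works in the wrong direction.

In this paper we keep the assumptions of \cite{JJS} on the stocks and let the rate be random. Under the feasibility condition \eqref{feas} we prove the following.
\begin{itemize}
\item Strong Lagrange duality holds for every rate. Every efficient strategy, together with its variance, is given by a Riccati equation and a linear backward stochastic differential equation (BSDE) of an auxiliary linear market.
\item If constant payoffs can be replicated, each mean above the riskless one has a unique efficient strategy, and the standard deviation frontier is an envelope of straight lines. This case contains the main theorem of \cite{JJS} and all complete markets.
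\item If all coefficients, including the rate, are driven by a noise independent of that of the stocks, each mean has an efficient strategy. It switches between two funds.
\item In any incomplete market there is a dense $G_\delta$ set of rates, in the norm $\|\int_0^T|r_t|\dd t\|_\infty$, for which a dense $G_\delta$ set of sufficiently large means have a unique efficient strategy.
\item In a market with one stock and deterministic stock coefficients, an arbitrarily small bounded rate destroys existence for all sufficiently large means. So the theorem of \cite{JJS} has no unconditional extension.
\end{itemize}

Several tools are borrowed. Auxiliary linear markets go back to Cvitani\'c and Karatzas \cite{CK} and appear in \cite{JJS}; their solution is that of \cite{KT,Lim}. Convexification by gambling is familiar from non-concave utility maximization \cite{Re}. The replicable case combines absorption at the vertex \cite{CS13,JJS} with the bounds of Hansen and Jagannathan \cite{HJ} and Luttmer \cite{Lu}. The independent case ends with the Yamada--Watanabe coupling \cite{Ku,YW}. The generic result adapts Stechkin's argument for nearest points \cite{St}; the additional difficulty is that only the rate may be perturbed. Equations without strong solutions are a known source of control problems without optimal controls \cite{BKR,WZ}. Our example produces Tanaka's equation from the quadratic cost and a bounded rate.

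Section 2 formulates the problem and Section 3 settles feasibility. Sections 4 and 5 deal with the problem without mean constraint and with the multiplier. Section 6 proves existence and ends with the main theorem. Section 7 contains the example, and Section 8 concludes.

\section{Formulation of the problem}

Let $\{\F_t\}_{t\le T}$ be the augmented filtration of an $n$-dimensional Brownian motion $W$. We write $L^p=L^p(\F_T)$. Strategies belong to the space $L^2(0,T;\R^m)$ of square integrable predictable processes, with norm $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line.

There are $m\le n$ stocks. The wealth of a strategy $\pi$ satisfies
\begin{equation}\label{wealth}
\dd X_t=\big(r_tX_t+f_t(\pi_t)\big)\dd t+\pi_t'\sigma_t\dd W_t,\quad X_0=x,\qquad
f_t(\pi)=(\pi^+)'\underline\mu_t-(\pi^-)'\bar\mu_t .
\end{equation}
Positive parts, negative parts and inequalities of vectors are componentwise.

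\begin{assumption}\label{A1}
The processes $\underline\mu\le\bar\mu$ and $\sigma$ are bounded and predictable, and $\sigma\sigma'\ge\varepsilon_0I_m$ for some $\varepsilon_0>0$.
\end{assumption}

\begin{assumption}\label{A2}
The rate $r$ belongs to the Banach space $\RR$ obtained by completing the bounded predictable processes in the norm $\|\int_0^T|r_t|\dd t\|_\infty$.
\end{assumption}

Both assumptions are in force throughout. Let $\mathcal B$ be the set of predictable $v$ with $\underline\mu\le v\le\bar\mu$. Since $f_t(\pi)=\min_{v\in\mathcal B}\pi'v_t$, the function $f_t$ is concave, positively homogeneous and uniformly Lipschitz. Put $B_t=\exp\int_0^tr_s\dd s$, $B=B_T$ and $u_t=\pi_t/B_t$. The discounted wealth is
\[
Y_t=X_t/B_t=x+G_t(u),\qquad G_t(u)=\int_0^tf_s(u_s)\dd s+\int_0^tu_s'\sigma_s\dd W_s .
\]
The cone $\G=\{G_T(u):u\in L^2(0,T;\R^m)\}$ does not depend on $r$. In general it is not convex.

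The mean-variance problem is
\begin{equation}\label{MV}
\VV(K)=\inf\{\Var X_T:\ \E X_T=K\}.
\end{equation}
A minimizer is an \emph{efficient strategy} for $K$, and $\VV$ is the \emph{frontier}. We also use the minimal second moment $M(K)=\VV(K)+K^2$. Lagrange's method leads to the two problems
\begin{equation}\label{aux}
V(x,d)=\inf_\pi\E(X_T-d)^2,
\end{equation}
\begin{equation}\label{dual}
\sup_{d\in\R}\big[V(x,d)-(d-K)^2\big].
\end{equation}
We first describe the solutions of \eqref{aux}, then show that \eqref{dual} equals $\VV(K)$, and finally study existence.

\begin{lemma}\label{basic}
{\rm(i)} If $\Delta$ denotes differences between two pairs $(x,u)$, then $|\Delta Y_t|^2\le C\E[|\Delta Y_T|^2|\F_t]$ and
\[
c(|\Delta x|^2+\|\Delta u\|^2)\le\E|\Delta Y_T|^2\le\E\sup_t|\Delta Y_t|^2\le C(|\Delta x|^2+\|\Delta u\|^2).
\]
{\rm(ii)} If a sequence in $x+\G$ is bounded in $L^2$ and converges in $L^1$, its limit is in $x+\G$.

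\noindent{\rm(iii)} If $q$ is a square integrable martingale with $\dd q=\gamma'\dd W$, then
\[
\E[q_TG_T(u)]=\E\int_0^T\big(q_tf_t(u_t)+u_t'\sigma_t\gamma_t\big)\dd t .
\]
\end{lemma}

\pf The upper bound in (i) follows from Doob's inequality. For large $C$, It\^o's formula shows that $e^{Ct}|\Delta Y_t|^2-\frac{\varepsilon_0}2\int_0^t|\Delta u|^2\dd s$ is a submartingale. This gives the other bounds. Part (iii) is integration by parts.

For (ii), note that $(Y,\sigma'u)$ solves the Lipschitz BSDE
\begin{equation}\label{bsde}
\dd Y_t=f_t\big((\sigma_t\sigma_t')^{-1}\sigma_tz_t\big)\dd t+z_t'\dd W_t .
\end{equation}
Two solutions satisfy $\E(\int_0^T|\Delta z|^2\dd t)^{p/2}\le C\E|\Delta Y_T|^p$ for $p=3/2$; see \cite{BDH}. Our sequence is Cauchy in $L^{3/2}$ by interpolation. Hence the strategies converge in the corresponding norm, and their gains converge to the gain of the limit. The limit strategy is square integrable by (i) and Fatou's lemma.
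\eof

We shall also use that \eqref{bsde} has a unique square integrable solution for each terminal value in $L^2$ \cite{EPQ}. Thus, if $m=n$, every payoff in $L^2$ is attained from some initial capital.

\section{Feasibility}

Put $\bar B_t=\E[B|\F_t]$ and define $\lambda$ by $\dd\bar B=\bar B\lambda'\dd W$. For a deterministic rate $\lambda=0$, and the next condition is that of \cite{JJS}.

\begin{theorem}\label{thfeas}
Every $K\in\R$ is the mean of some terminal wealth if and only if
\begin{equation}\label{feas}
\sum_{i=1}^m\E\int_0^T\Big[\big(\underline\mu^i_t+(\sigma_t\lambda_t)^i\big)^++\big(\bar\mu^i_t+(\sigma_t\lambda_t)^i\big)^-\Big]\dd t>0 .
\end{equation}
The set $\RR_F$ of rates satisfying \eqref{feas} is open, and $M$ is continuous in $(r,K)\in\RR_F\times\R$.
\end{theorem}

\pf By Lemma \ref{basic}(iii), $\E X_T=x\E B+e(u)$, where
\[
e(u)=\E[BG_T(u)]=\E\int_0^T\bar B\big[(u^+)'(\underline\mu+\sigma\lambda)-(u^-)'(\bar\mu+\sigma\lambda)\big]\dd t .
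\]
If \eqref{feas} fails, then $e\le0$. If it holds, a position in one stock on a suitable predictable set gives $\bar u$ with $e(\bar u)=2$. Then $e(\bar u)\ge1$ for all nearby rates, so $\RR_F$ is open.

The functional $e$ is continuous, superadditive and positively homogeneous. For these rates and $s\ge0$ we therefore have
\[
e(u+s\bar u)\ge e(u)+s,\qquad e(u-s\bar u)\le e(u)-s .
\]
So the mean can be moved by any amount $\delta$ by adding $s\bar u$ with $|s|\le|\delta|$. This proves feasibility.

Nearly optimal strategies are bounded, locally uniformly in $(r,K)$. The same correction makes such a strategy feasible for a neighbouring pair $(r,K)$. By Lemma \ref{basic}(i), $M$ is locally Lipschitz.
\eof

\section{Solution for the problem \eqref{aux}}

A bet placed in a very short time has almost no drift. This restores part of the lost convexity.

\begin{lemma}\label{mix}
Let $Y^i\in x_i+\G$ for $i=0,1$, let $p\in(0,1)$, and put $x=px_1+(1-p)x_0$. There are $Y_{(k)}\in x+\G$ such that, for all $\xi\in L^\infty$ and $j=1,2$,
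\[
\E[\xi (Y_{(k)})^j]\to p\,\E[\xi(Y^1)^j]+(1-p)\E[\xi(Y^0)^j].
\]
\end{lemma}

\pf Let $\sigma^1$ be the first row of $\sigma$, and let $\bar W=\int|\sigma^1|^{-1}\sigma^1\dd W$, a Brownian motion. Choose $A_k\in\sigma(\bar W_{1/k})$ of probability $p$. Then $1_{A_k}=p+\int_0^{1/k}z\dd\bar W$ with $\|z\|\le1$.

Until time $1/k$, hold the discounted amount $(x_1-x_0)z/|\sigma^1|$ in the first stock. Afterwards follow the strategy of $Y^1$ on $A_k$ and that of $Y^0$ on $A_k^c$. The drift collected before $1/k$ is $O(k^{-1/2})$ in $L^2$. Hence $Y_{(k)}-1_{A_k}Y^1-1_{A_k^c}Y^0\to0$ in $L^2$.

Finally, $\E[1_{A_k}\zeta]\to p\E\zeta$ for every $\zeta\in L^1$, because $\E[\zeta|\F_{1/k}]\to\E\zeta$ in $L^1$.
\eof

\begin{proposition}\label{smooth}
The function $V(\cdot,d)$ is convex with a Lipschitz derivative. The function $d\mapsto V(x,d)-d^2$ is concave, and it is differentiable at each $d\ne0$.
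\end{proposition}

\pf Convexity follows from Lemma \ref{mix}. The functions $x\mapsto V(x,d)-x^2\E B^2$ and $d\mapsto V(x,d)-d^2$ are infima of affine functions, hence concave. In particular $0\le V_{xx}\le2\E B^2$ as distributions. By homogeneity, $V(x,d)=d^2V(x/|d|,\sgn d)$ for $d\neq0$, which gives the last claim.
\eof

For $v\in\mathcal B$, the \emph{linear market $v$} is \eqref{wealth} with $\pi'v$ in place of $f(\pi)$. Denote its gains by $G^v$ and its value \eqref{aux} by $V^v$. Put $\theta=\sigma'(\sigma\sigma')^{-1}v$ and $\Pi=\sigma'(\sigma\sigma')^{-1}\sigma$, and consider
\begin{align}
\dd P&=-\big[2rP-P|\theta+\Pi\Lambda/P|^2\big]\dd t+\Lambda'\dd W,& P_T&=1,\label{ric}\\
\dd h&=\big[rh+\eta'\big(\theta-(I_n-\Pi)\Lambda/P\big)\big]\dd t+\eta'\dd W,& h_T&=1.\label{lin}
\end{align}
The equation for $\log(P_tB_t^2)$ is a quadratic BSDE with bounded terminal value and with no $r$ in its generator. It has a bounded solution \cite{Ko}. Thus $c\le P\le C$, and $\int\Lambda'\dd W$ is a BMO martingale. Consequently $\mathcal E(-\int(\theta-(I_n-\Pi)\Lambda/P)'\dd W)$ defines a probability measure \cite{Ka}. Taking for $h_t/B_t$ the conditional expectation of $1/B$ under this measure gives a bounded solution of \eqref{lin}. Set
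\[
\varrho=P_0h_0^2+\E\int_0^TP|(I_n-\Pi)\eta|^2\dd t .
\]
For bounded rates the next statement is in \cite{KT,Lim}. We recall its proof.

\begin{proposition}\label{linear}
We have $V^v(x,d)=P_0x^2-2P_0h_0xd+\varrho d^2$. The unique optimal strategy in the linear market $v$ is
\begin{equation}\label{feedback}
\pi_t=(\sigma_t\sigma_t')^{-1}\Big[d\,\sigma_t\eta_t-\Big(v_t+\frac{\sigma_t\Lambda_t}{P_t}\Big)(X_t-d\,h_t)\Big].
\end{equation}
\end{proposition}

\pf With $D=X-d\,h$, the drift of $PD^2$ is
\[
P\big|\sigma'\pi-d\,\Pi\eta+(\theta+\Pi\Lambda/P)D\big|^2+d^2P|(I_n-\Pi)\eta|^2 .
\]
As $\sup_tD_t^2$ is integrable, localization shows that $\E(X_T-d)^2$ equals $P_0D_0^2$ plus the expected integral of this drift. In particular $\varrho<\infty$. The first square vanishes exactly for \eqref{feedback}.

The closed-loop equation is linear and has a continuous solution. The same computation bounds $\E X_\tau^2$ along a localizing sequence. Lemma \ref{basic}(i), applied to the stopped strategies, shows that \eqref{feedback} is square integrable.
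\eof

\begin{theorem}\label{shadow}
If $\pi$ solves \eqref{aux}, there is $v\in\mathcal B$ such that \eqref{feedback} holds and
\begin{equation}\label{slack}
f_t(\pi_t)=\pi_t'v_t .
\end{equation}
Conversely, if $v\in\mathcal B$ and $\pi$ satisfy \eqref{feedback}, \eqref{slack} and $X_T\le d$, then $\pi$ solves \eqref{aux}.
\end{theorem}

\pf Put $q_t=\E[B(X_T-d)|\F_t]$ and $\dd q=\gamma'\dd W$. Let $v^i_+$ and $v^i_-$ be the right and left partial derivatives of $f_t$ at $u_t$ in the $i$th variable. Both equal $\underline\mu^i$ if $u^i>0$, and both equal $\bar\mu^i$ if $u^i<0$. If $u^i=0$, they are $\underline\mu^i$ and $\bar\mu^i$ respectively.

Perturb $u^i$ by $\pm s1_A$, with $A$ predictable, and let $s\downarrow0$. Optimality, Lemma \ref{basic}(iii) and dominated convergence give
\[
qv^i_++(\sigma\gamma)^i\ \ge\ 0\ \ge\ qv^i_-+(\sigma\gamma)^i .
\]
Define $v^i=-(\sigma\gamma)^i/q$ where $q\ne0$, and $v^i=v^i_+$ elsewhere. Then $v^i$ lies between $v^i_+$ and $v^i_-$, whatever the sign of $q$. Hence $v\in\mathcal B$, \eqref{slack} holds, and $qv+\sigma\gamma=0$.

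By \eqref{slack}, $X$ is also the wealth of $\pi$ in the linear market $v$. The last identity gives $\E[q_TG^v_T(\tilde u)]=0$ for all $\tilde u$. So $\pi$ is optimal in that market, and Proposition \ref{linear} yields \eqref{feedback}.

For the converse, $q_T\le0$ and $G_T\le G_T^v$. Therefore
\[
\E[q_TG_T(\tilde u)]\ge\E[q_TG^v_T(\tilde u)]=0=\E[q_TG_T(u)]
\]
for all $\tilde u$. Optimality follows from the convexity of the square.
\eof

\section{Solution to the problem \eqref{dual}}

We call a maximizer of \eqref{dual} a \emph{multiplier} of $K$. Under \eqref{feas}, $M$ is continuous and $M(K)\ge K^2$. So $M$ has a largest minimizer $K_0$. Comparison with $\pi=0$ gives $K_0\le|x|\,\|B\|_2$.

\begin{theorem}\label{strong}
Suppose \eqref{feas} holds. Then $M$ is convex, and for every $K\in\R$,
\begin{equation}\label{front}
\VV(K)=\max_{d\in\R}\big[V(x,d)-(d-K)^2\big].
\end{equation}
Let $\hat d$ be a multiplier of $K$.

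\noindent{\rm(i)} If $K>K_0$, then $\hat d>0$.

\noindent{\rm(ii)} Minimizing sequences for \eqref{MV} are minimizing for \eqref{aux} with $d=\hat d$.

\noindent{\rm(iii)} If $V(x,\cdot)$ is differentiable at $\hat d$, in particular if $\hat d\ne0$, then $K=\hat d-\frac12V_d(x,\hat d)$ and the two problems have the same solutions.
\end{theorem}

\pf Lemma \ref{mix} with $x_0=x_1$ and the continuity of $M$ show that $M$ is convex. Sorting strategies by their mean gives
\[
V(x,d)-(d-K)^2=\inf_{k\in\R}\big[M(k)-2d(k-K)\big]-K^2 .
\]
The right-hand side is at most $\VV(K)$, with equality exactly when $2d\in\partial M(K)$. This proves \eqref{front} and (i). If $\E X_T=K$, then $\E(X_T-\hat d)^2=\Var X_T+(\hat d-K)^2$, which gives (ii).

In (iii), maximality gives $V_d(x,\hat d)=2(\hat d-K)$. If $X$ is optimal in \eqref{aux}, the function $d\mapsto\E(X_T-d)^2-V(x,d)$ has a minimum at $\hat d$. Hence $V_d(x,\hat d)=2(\hat d-\E X_T)$, and $\E X_T=K$.
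\eof

\begin{corollary}\label{formula}
Suppose \eqref{feas} holds. Let $\pi$ be efficient for $K$, and let $\hat d$ be a multiplier. There is $v\in\mathcal B$ for which \eqref{feedback} and \eqref{slack} hold with $d=\hat d$. Moreover $\varrho<1$ and
\begin{equation}\label{closed}
\hat d=\frac{K-P_0h_0x}{1-\varrho},\qquad
\VV(K)=\frac{(K-P_0h_0x)^2}{1-\varrho}+P_0x^2-K^2 .
\end{equation}
\end{corollary}

\pf Theorems \ref{strong} and \ref{shadow} provide $v$. The strategy $\bar u$ of Section 3 satisfies $\E[BG^v_T(\bar u)]\ge e(\bar u)>0$. Using a small multiple of it shows that $\varrho=V^v(0,1)<1$.

The function $d\mapsto\E(X_T-d)^2-V^v(x,d)$ is nonnegative and vanishes at $\hat d$. Its derivative therefore vanishes there, which gives the formula for $\hat d$. Substituting into $\VV(K)=V^v(x,\hat d)-(\hat d-K)^2$ gives the variance.
\eof

\section{Existence of efficient strategies}

\subsection{Replicable constant payoffs}

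Consider the following condition.
\begin{itemize}
\item[(H)] The payoff $X_T=1$ is attained from some initial capital. If $x<0$, so is $X_T=-1$.
\end{itemize}
It holds if $r$ is deterministic, and for every $r$ if $m=n$.

The capital that replicates a constant $k$ is unique, by Lemma \ref{basic}(i). It has the sign of $k$: for $v$ satisfying \eqref{slack} with the replicating strategy, it equals $k\E[\mathcal E(-\int\theta'\dd W)_T/B]$. Under (H), homogeneity therefore gives a constant $K_*$ that is attained from $x$. Every constant $d>K_*$ is attained from a capital larger than $x$.

Define the set of deflators
\[
\mathcal D=\{Z\in L^2:\ Z\ge0,\ \E[ZB]=1,\ \E[ZBg]\le0\text{ for all }g\in\G\}.
\]
Under \eqref{feas} it contains no constant.

\begin{theorem}\label{thH}
Suppose \eqref{feas} and {\rm(H)} hold. Every $K\ge K_*$ has a unique efficient strategy, and
\begin{equation}\label{envelope}
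\sqrt{\VV(K)}=\max_{Z\in\mathcal D}\frac{(K\E Z-x)^+}{\sqrt{\Var Z}} .
\end{equation}
For $K>K_*$ the efficient wealth satisfies $X_T\le\hat d$.
\end{theorem}

\pf Let $K>K_*$, with multiplier $d$. Since $2d\in\partial M(K)$ and $M(K_*)=K_*^2$, we have $2d(K-K_*)\ge K^2-K_*^2$. Thus $d>K_*$, and the wealth $\bar X$ that replicates $d$ starts above $x$.

Given any strategy, switch to the replicating one when its wealth first meets $\bar X$. The new terminal wealth is $d$ if a meeting occurs. Otherwise it is unchanged and below $d$. Now consider
\[
\mathcal C=\{\xi\in L^2:\ \xi\le B(x+g)\text{ for some }g\in\G\},
\]
which is convex because $f$ is concave. For each $\xi\in\mathcal C$ we have found a terminal wealth with $\xi\wedge d\le X_T\le d$. So $V(x,d)$ is the squared distance from $d$ to $\mathcal C$.

Every minimizing sequence for \eqref{aux} therefore converges to the projection $X^*$ of $d$ on $\overline{\mathcal C}$, and $X^*\le d$. By Lemma \ref{basic}, $X^*$ is attained by exactly one strategy. Theorem \ref{strong}(ii) shows that $\E X^*=K$ and that this strategy is the only efficient one.

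For every $Z\in\mathcal D$,
\[
K\E Z-x\le\E[Z(K-X^*)]\le\sqrt{\Var Z\,\Var X^*}.
\]
The constant $d$ is not attained from $x$, so we may define $Z^*=(d-X^*)/\E[B(d-X^*)]$. The projection inequality gives $x+s\E[Z^*Bg]\le\E[Z^*X^*]$ for $s\ge0$ and $g\in\G$. Letting $s\to\infty$ shows that $Z^*\in\mathcal D$. Taking $s=0$ then shows that $\E[Z^*X^*]=x$. Both inequalities above are thus equalities for $Z^*$.

For $K=K_*$ the unique efficient wealth is the constant $K_*$, and both sides of \eqref{envelope} vanish.
\eof

\begin{remark}\label{recover}
Let $r$ be deterministic and $K>K_*=xB$. Then $h_t=B_t/B$, $\eta=0$ and $\varrho=P_0/B^2$, so \eqref{closed} becomes $\VV(K)=\frac{\varrho}{1-\varrho}(K-xB)^2$. The process $X-\hat d\,h$ solves a homogeneous linear equation and stays negative. Condition \eqref{slack} then says that $v_t$ minimizes $(v+\sigma\Lambda/P)'(\sigma\sigma')^{-1}(v+\sigma\Lambda/P)$ over $[\underline\mu_t,\bar\mu_t]$. Hence \eqref{ric} is the second Riccati equation of \cite{JJS}, and their strategy and frontier are recovered.
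\end{remark}

\subsection{Coefficients independent of the noise of the stocks}

The next condition does not require any payoff to be replicable.
\begin{itemize}
\item[(I)] $W=(W^a,W^b)$, where $W^a$ has dimension $m$, and $\sigma=(\sigma^a,0)$. The processes $r,\underline\mu,\bar\mu,\sigma^a$ are predictable for the filtration of $W^b$.
\end{itemize}
An example is a market with deterministic stock coefficients and any bounded rate driven by $W^b$.

Choose a maximizer $p^1_t$ and a minimizer $p^2_t$ of $f_t$ on $\{p:|\sigma_t'p|=1\}$, both predictable for $W^b$. Put $\theta^1=f(p^1)^+$ and $\theta^2=f(p^2)$. Since $f(p)+f(-p)\le0$, we have
\begin{equation}\label{sharpe}
\theta^2\le0\le\theta^1,\qquad\theta^2|\sigma'u|\le f(u)\le\theta^1|\sigma'u| .
\end{equation}
Let $\beta=(\beta^1,\beta^2)$ be a Brownian motion independent of $W^b$. We compare \eqref{aux} with the convex problem
\begin{equation}\label{proxy}
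\tilde V(d)=\min_{z^1,z^2\ge0}\E(BY_T-d)^2,\qquad\dd Y=\sum_{i=1}^2z^i(\theta^i\dd t+\dd\beta^i),\quad Y_0=x,
\end{equation}
where $z$ is square integrable and predictable for $(\beta,W^b)$. In \eqref{proxy} the two funds have independent noises. In the real market they are correlated, and the main task is to transfer the solution.

\begin{theorem}\label{thI}
Suppose \eqref{feas} and {\rm(I)} hold. Then $V(x,\cdot)=\tilde V$. Every $K\in\R$ has an efficient strategy of the form $\pi_t=B_t(z^1_tp^1_t+z^2_tp^2_t)$, with $z^i\ge0$ and $z^1z^2=0$.
\end{theorem}

\pf By Lemma \ref{basic}, $\tilde V(d)$ is the squared distance from $d$ to a closed convex set. So it is attained, and it is differentiable in $d$. By Theorem \ref{strong}(iii), it suffices to fix $d$ and show that $V(x,d)=\tilde V(d)$ is attained by a strategy of the stated form.

Let $(Y,z)$ be optimal in \eqref{proxy}. Let $q$ be the martingale with $q_T=B(BY_T-d)$, and write $\dd q=\sum_i\gamma^i\dd\beta^i+\nu'\dd W^b$. The projection inequality and Lemma \ref{basic}(iii) give
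\begin{equation}\label{KKT}
k^i:=\theta^iq+\gamma^i\ge0,\qquad z^ik^i=0,\qquad\E[q_T(Y_T-x)]=0 .
\end{equation}
All these processes are non-anticipating functionals of $(\beta,W^b)$. By a \emph{copy} we mean the same functionals evaluated at another Brownian motion.

\emph{Step 1: Monotonicity.} Any two copies with the same $W^b$, however they are coupled, satisfy
\begin{equation}\label{mono}
\Delta q_t\Delta Y_t\ge c\big(|\Delta q_t|^2+|\Delta Y_t|^2\big).
\end{equation}
Only the paths up to time $t$ matter here. We may therefore replace all increments after $t$ by those of one fresh Brownian motion, common to both copies. On $[t,T]$ the drift of $\Delta q\Delta Y$ is then $\sum_i\Delta z^i\Delta k^i$, which is nonpositive by \eqref{KKT}. Hence $\Delta q_t\Delta Y_t\ge\E_t[B^2|\Delta Y_T|^2]$, where $\E_t$ conditions on both pasts. Now use Lemma \ref{basic}(i) and $\Delta q_t=\E_t[B^2\Delta Y_T]$.

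\emph{Step 2: Only one fund is held at a time.} By Lebesgue's differentiation theorem, for almost every $s$,
\[
Y_{s+\delta}-Y_s=\sum_iz^i_s(\beta^i_{s+\delta}-\beta^i_s)+o(\sqrt\delta)\quad\text{in }L^2,
\]
and the analogous expansion holds for $q$. Take the copy in which $\beta^i$ is reflected after time $s$. Then
\[
(\Delta Y_{s+\delta},\Delta q_{s+\delta})=2(z^i_s,\gamma^i_s)(\beta^i_{s+\delta}-\beta^i_s)+o(\sqrt\delta).
\]
Insert this in \eqref{mono}, condition on the past at $s$, divide by $\delta$ and let $\delta\to0$. We obtain $\gamma^iz^i\ge c(|\gamma^i|^2+|z^i|^2)$.

If $z^i=0$, it follows that $\gamma^i=0$, and $\theta^iq\ge0$ by \eqref{KKT}. If $z^i>0$, it follows that $\gamma^i=-\theta^iq>0$. Therefore
\begin{equation}\label{shape}
\gamma^i=(\theta^iq)^-,\qquad0\le z^i\le C\gamma^i .
\end{equation}
In particular, $z^1=\gamma^1=0$ where $q\ge0$, and $z^2=\gamma^2=0$ where $q\le0$.

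\emph{Step 3: $V\ge\tilde V$.} Let $u$ be any strategy of the real market. Write $u'\sigma\dd W=|\sigma'u|\dd\bar W$, where the Brownian motion $\bar W$ is an integral against $W^a$. Adjoin an independent Brownian motion $\beta^0$. Set $(\dd\beta^1,\dd\beta^2)=(\dd\bar W,\dd\beta^0)$ where $f(u)\ge0$, and exchange the two entries elsewhere.

By L\'evy's theorem, $(\beta,W^b)$ is a Brownian motion in the enlarged filtration. Let $(Y,q)$ be its copy. By \eqref{sharpe} and \eqref{shape},
\[
\E[q_TG_T(u)]=\E\int_0^T\Big[qf(u)+|\sigma'u|\big(\gamma^11_{\{f(u)\ge0\}}+\gamma^21_{\{f(u)<0\}}\big)\Big]\dd t\ge0 .
\]
Convexity of the square and \eqref{KKT} now give
\[
\E\big(B(x+G_T(u))-d\big)^2\ge\tilde V(d)+2\E\big[q_T(x+G_T(u)-Y_T)\big]\ge\tilde V(d).
\]

\emph{Step 4: Attainment.} Return to the space of \eqref{proxy} and adjoin an independent $m$-dimensional Brownian motion $\beta^0$. Let $e^i=(\sigma^a)'p^i$; these are unit vectors. Let $\iota=1$ where $q<0$ and $\iota=2$ elsewhere, and define
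\[
\dd W^a=e^\iota\dd\beta^\iota+\big(I_m-e^\iota(e^\iota)'\big)\dd\beta^0 .
\]
Then $W=(W^a,W^b)$ is a Brownian motion. By \eqref{shape},
\begin{equation}\label{weak}
\dd Y=\sum_iz^i\big(\theta^i\dd t+(e^i)'\dd W^a\big),\qquad
\dd q=\sum_i\gamma^i(e^i)'\dd W^a+\nu'\dd W^b .
\end{equation}
So $Y=x+G(u)$ with $u=z^1p^1+z^2p^2$. It remains to show that $Y$ is adapted to $W$. Then so is $u$, because $\dd\langle Y,W\rangle=\sigma'u\dd t$.

Take two copies that are conditionally independent given $W$. This is the Yamada--Watanabe coupling, in which $W$ remains a Brownian motion for the joint filtration \cite{Ku,YW}. Both copies satisfy \eqref{weak}. The drift of $\Delta q\Delta Y$ is
\[
\Delta q\sum_i\theta^i\Delta z^i+\Big(\sum_i\Delta\gamma^ie^i\Big)'\Big(\sum_i\Delta z^ie^i\Big).
\]
If the two values of $q$ are both nonnegative or both nonpositive, only one index $i$ contributes and $\Delta\gamma^i=-\theta^i\Delta q$. The drift is then zero. Otherwise both values are bounded in modulus by $|\Delta q|$, and \eqref{shape} bounds the drift by $C|\Delta q|^2$. With \eqref{mono} we obtain
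\[
c\,\E\big(|\Delta q_t|^2+|\Delta Y_t|^2\big)\le C\int_0^t\E|\Delta q_s|^2\dd s .
\]
Gronwall's lemma gives $\Delta Y=0$, so $Y$ is a function of $W$. The increments of $W$ after $t$ are independent of $(Y_s,W_s)_{s\le t}$. Hence $Y$ is adapted to $W$.
\eof

\subsection{Generic interest rates}

We now impose no structure on the market. By Theorem \ref{thH}, only $m<n$ needs attention.

\begin{theorem}\label{thG}
Let $m<n$. Fix $x\in\R$ and a countable dense set $Q\subset(0,\infty)$. There is a dense $G_\delta$ set $\RR_0\subset\RR$ with the following property. If $r\in\RR_0$ satisfies \eqref{feas}, then \eqref{MV} has a unique solution for all $K$ in a $G_\delta$ subset of $(K_0^+,\infty)$ that contains $Q\cap(K_0^+,\infty)$.
\end{theorem}

\pf Let $\mathcal O=\{(r,K)\in\RR_F\times(0,\infty):K>K_0(r)\}$. This set is open, because $K>K_0$ means that $M(K)>M(k)$ for some $k<K$. In this proof $Y$ denotes a discounted terminal wealth. Put
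\[
S_\delta(r,K)=\{Y\in x+\G:\ |\E[BY]-K|<\delta,\ \E(BY)^2<M(r,K)+\delta\}.
\]
Let $U_j$ be the set of $(r,K)\in\mathcal O$ for which some $S_\delta(r,K)$ has $L^1$-diameter below $1/j$. It is open, since $S_{\delta/2}(\tilde r,\tilde K)\subset S_\delta(r,K)$ for $(\tilde r,\tilde K)$ near $(r,K)$.

On $\bigcap_jU_j$, minimizing sequences are bounded in $L^2$ and Cauchy in $L^1$. Lemma \ref{basic}(ii) and Fatou's lemma give an efficient strategy. It is unique, since every efficient $Y$ lies in all the sets $S_\delta$.

We claim that for each $(r,K)\in\mathcal O$ there are rates $\hat r$ arbitrarily close to $r$ with $(\hat r,K)\in U_j$. Granting this, fix $K\in Q$ and $j$. The rates with $(r,K)\in U_j$, together with those outside the closure of $\{r:(r,K)\in\mathcal O\}$, form an open dense set. Let $\RR_0$ be the intersection of these sets over $K\in Q$ and $j\ge1$. The theorem then follows from Baire's theorem.

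To prove the claim, we may assume by density that $r$ is bounded and vanishes near $T$. Let $d>0$ be a multiplier of $K$. Fix a small $\varepsilon>0$, and put
\[
a=(1+\varepsilon)B^2,\qquad J_b(Y)=\E[aY^2-2d\,bY]\quad(b\in L^\infty).
\]
A $\delta$-minimizer is an element of $x+\G$ whose value is within $\delta$ of the infimum. All near-minimizers below lie in one bounded subset of $L^2$.

\emph{Step 1: There are $b$ with $|b-B|\le\varepsilon B/4$ and $\delta_1>0$ such that the $\delta_1$-minimizers of $J_b$ have $L^1$-diameter below $1/(2j)$.}

Let $\varphi(y)=\sqrt{1+y^2}$. Let $\Psi(\delta)$ be the supremum of $\E\varphi(Y)$ over the $\delta$-minimizers of $J_B$. For small $t>0$, choose a $t^2$-minimizer $Y^t$ of $J_B$ with $\E\varphi(Y^t)\ge\Psi(0+)-t$. Put $b=B+t\varphi'(Y^t)/(2d)$. Every $t^2$-minimizer $Y$ of $J_b$ satisfies
\[
-t^2\le J_B(Y)-J_B(Y^t)\le t\,\E[\varphi'(Y^t)(Y-Y^t)]+t^2 .
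\]
So $Y$ is a $Ct$-minimizer of $J_B$, and $\E[\varphi'(Y^t)(Y-Y^t)]\ge-2t$. Consequently
\[
\E\big[\varphi(Y)-\varphi(Y^t)-\varphi'(Y^t)(Y-Y^t)\big]\le\Psi(Ct)-\Psi(0+)+3t\to0 .
\]
The integrand is nonnegative, and it is at least $c_R|Y-Y^t|^2$ where $|Y|,|Y^t|\le R$. Together with the $L^2$ bound, this gives $\|Y-Y^t\|_1\to0$ uniformly in $Y$. Since $|\varphi'|\le1$, a small $t$ completes the step.

\emph{Step 2: Realizing $(a,b)$ by an interest rate.} As $m<n$, there is a predictable unit vector $e$ with $\sigma e=0$. For small $\tau>0$, let
\[
\chi=\sgn\int_{T-2\tau}^{T-\tau}e'\dd W,\qquad b_\tau=\E[b|\F_{T-2\tau}],\qquad\tilde B=b_\tau+\chi\sqrt{a-b_\tau^2}.
\]
Here $B$ is $\F_{T-2\tau}$-measurable, so $|b_\tau-B|\le\varepsilon B/4$ and $b_\tau^2<a$. The rate
\[
\tilde r=r+\tau^{-1}\log(\tilde B/B)1_{(T-\tau,T]}
\]
produces $\tilde B$. It lies within $C\sqrt\varepsilon$ of $r$ in $\RR$, whatever $\tau$ is.

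Split $Y=Y^\circ+\Delta$, where $Y^\circ=x+G_{T-2\tau}(u)\in x+\G$. The variable $\tilde B^2Y^\circ-d\tilde B$ has the form $\xi_1+\xi_2\chi$ with $\xi_i\in L^2(\F_{T-2\tau})$. Since $\chi$ is an integral against $e'\dd W$, this variable is orthogonal to the martingale part of $\Delta$. The drift part of $\Delta$ is $O(\sqrt\tau)$ in $L^2$. Thus, uniformly on $L^2$-bounded subsets of $x+\G$,
\[
\tilde J(Y):=\E[\tilde B^2Y^2-2d\tilde BY]=J_b(Y^\circ)+\E(\tilde B\Delta)^2+O(\sqrt\tau).
\]
Applying this to a fixed $Y$ shows that $\limsup_{\tau\to0}\inf\tilde J\le\inf J_b$. For small $\tau$, every $\tau$-minimizer of $\tilde J$ therefore has a small $\|\Delta\|_2$, and its $Y^\circ$ is a $\delta_1$-minimizer of $J_b$. Fix $\tau$ so that the $\tau$-minimizers of $\tilde J$ have $L^1$-diameter below $1/j$.

\emph{Step 3: Restoring the mean.} Let $\tilde K=d-\frac12V_d(x,d)$, computed for the rate $\tilde r$. As $\varepsilon\to0$, the concave functions of Proposition \ref{smooth} converge pointwise. So do their derivatives at $d$, and hence $\tilde K\to K$.

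By concavity, $d$ is a multiplier of $\tilde K$ for $\tilde r$. That is, $\inf\tilde J=M(\tilde r,\tilde K)-2d\tilde K$. Thus $S_\delta(\tilde r,\tilde K)$ consists of $(1+2d)\delta$-minimizers of $\tilde J$.

Finally put $\hat r=\tilde r+T^{-1}\log(K/\tilde K)$. This multiplies $\tilde B$ by $K/\tilde K$, so $S_{\delta/2}(\hat r,K)\subset S_\delta(\tilde r,\tilde K)$ for small $\varepsilon$. Hence $(\hat r,K)\in U_j$, and $\hat r\to r$ as $\varepsilon\to0$.
\eof

Collecting Theorem \ref{strong}, Corollary \ref{formula} and Theorems \ref{thH}, \ref{thI} and \ref{thG}, we arrive at the main result.

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2} and condition \eqref{feas} hold. The frontier is given by \eqref{front}. Every efficient strategy has the feedback form \eqref{feedback}, with $d=\hat d$, for some $v\in\mathcal B$ satisfying \eqref{slack}. Its multiplier and variance are given by \eqref{closed}. An efficient strategy exists in each of the following cases.
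\begin{itemize}
\item[\rm(a)] Condition {\rm(H)} holds, for instance $r$ is deterministic or $m=n$, and $K\ge K_*$. The strategy is unique and \eqref{envelope} holds.
\item[\rm(b)] Condition {\rm(I)} holds and $K\in\R$.
\item[\rm(c)] $m<n$, and $r$ and $K>K_0^+$ belong to the dense $G_\delta$ sets of Theorem \ref{thG}. The strategy is unique.
\end{itemize}
\end{theorem}

\section{A market without efficient strategies}

In case (c), ``generic'' cannot be replaced by ``every''.

\begin{theorem}\label{thN}
Let $m=1$, $n=2$, $T=5$, $\sigma=(1,0)$ and $\mu,\kappa>0$. Let $(\underline\mu,\bar\mu)$ equal $(\mu,\mu)$ on $[0,1]$, $(-\kappa,\kappa)$ on $(2,3]$, and $(0,0)$ elsewhere. For every $\delta_0>0$ there is a predictable rate with $|r|\le\delta_0$, satisfying \eqref{feas}, such that \eqref{aux} has no solution for any $x\in\R$ and $d>0$. Consequently no $K>K_0$ has an efficient strategy.
\end{theorem}

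On $(2,3]$, an investor with too much wealth gets rid of it by paying the spread, and must choose between a long and a short position. We design the rate so that the best choice solves Tanaka's equation. The first lemma achieves this with bounded data.

\begin{lemma}\label{pde}
There are bounded continuous functions $\rho(w)$ and $\psi(t,w)$, and a function $\Phi(t,\ell,w)$ of class $C^{1,2}$ on $[0,1]\times\R^2$, with the following properties.

\noindent{\rm(i)} $\Phi$ and its spatial derivatives up to order two are $O(e^{\kappa\ell}+e^{2\kappa\ell})$, and
\[
\Phi_t+\tfrac12(\Phi_{\ell\ell}+\Phi_{ww})+|S|=0,\quad\Phi(1,\cdot,\cdot)=0,\qquad S:=\Phi_{\ell w}+\rho e^{2\kappa\ell}-\psi e^{\kappa\ell}.
\]
{\rm(ii)} $\ell S>0$ whenever $\ell\ne0$.

\noindent{\rm(iii)} For a Brownian motion $w$ and any $k\in C^1[0,1]$, the random variables $\int_0^1k(t)\rho(w_t)\dd w_t$ and $\int_0^1k(t)\psi(t,w_t)\dd w_t$ are bounded.
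\end{lemma}

\pf For $\varepsilon\in(0,1)$, let $\mathcal X$ be the Banach space of smooth functions of $w$ with finite norm
\[
\|\phi\|_*=\sup_{k\ge0}\sup_w\,(2\varepsilon)^{-k}(1+\varepsilon^2w^2)|\phi^{(k)}(w)| .
\]
On $\mathcal X$ the operator $D=\partial_w$ has norm at most $2\varepsilon$. Until $\varepsilon$ is fixed, constants do not depend on it. Let $\rho(w)=\rho_0(\varepsilon w)$, where
\[
\rho_0(w)=\frac{2(w-\sin w)}{w^3}=\frac12\int_{-1}^1(1-|\xi|)^2e^{i\xi w}\dd\xi .
\]
We have $\rho_0\ge c/(1+w^2)$. Two integrations by parts give $|\rho_0^{(k)}|\le C(1+k)^2/(1+w^2)$. Hence $\|\rho\|_*\le C$, and $|\phi|\le C\|\phi\|_*\rho$ for all $\phi\in\mathcal X$.

Put $\varpi(\ell)=e^{\kappa\ell}+e^{2\kappa\ell}$. For $\mathcal X$-valued functions of $(t,\ell)$ that are continuous together with $j$ derivatives in $\ell$, put
\[
|\Phi|_j=\max_{i\le j}\sup_{t,\ell}\|\partial_\ell^i\Phi(t,\ell)\|_*/\varpi(\ell).
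\]
Let $p_s$ be the Gaussian density of variance $s$, and let $\mathcal KF(t,\cdot)=\int_t^1p_{s-t}*F(s,\cdot)\dd s$. We have $\varpi(\ell+y)\le e^{2\kappa|y|}\varpi(\ell)$, and $\int|p_s'(y)|e^{2\kappa|y|}\dd y\le Cs^{-1/2}$ for $s\le1$. Therefore
\[
|\mathcal KF|_1\le C\sup\frac{\|F\|_*}{\varpi},\qquad|\mathcal KF|_2\le C\sup\frac{\|F\|_*+\|F_\ell\|_*}{\varpi}.
\]
The second bound holds for $F$ continuous and piecewise $C^1$ in $\ell$. Define
\begin{gather*}
R\Phi(t,\ell)=\Phi_\ell(t,\ell)-e^{\kappa\ell}\Phi_\ell(t,0),\qquad L\Phi=\tfrac12D^2\Phi+\sgn(\ell)DR\Phi,\\
F_0(\ell)=|e^{2\kappa\ell}-e^{\kappa\ell}|\rho .
\end{gather*}
Because $R\Phi(t,0)=0$, the function $L\Phi$ is continuous and piecewise $C^1$ in $\ell$ when $|\Phi|_2<\infty$. Thus $|\mathcal KL\Phi|_j\le C\varepsilon|\Phi|_j$ for $j=1,2$. For small $\varepsilon$, the equation $\Phi=\mathcal K(F_0+L\Phi)$ has a solution with $|\Phi|_2\le C$. The source is continuous and locally Lipschitz in $\ell$, so $\Phi_t+\frac12\Phi_{\ell\ell}+F_0+L\Phi=0$ holds classically.

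Set $\psi(t,\cdot)=\rho+D\Phi_\ell(t,0)$. Then $S=(e^{2\kappa\ell}-e^{\kappa\ell})\rho+DR\Phi$, and
\[
|DR\Phi|\le C\varepsilon\min(|\ell|,1)\varpi(\ell)\rho\le C\varepsilon|e^{2\kappa\ell}-e^{\kappa\ell}|\rho .
\]
Fixing $\varepsilon$ small gives (ii). Then $F_0+L\Phi=\frac12\Phi_{ww}+|S|$, which gives (i).

For (iii), extend $\Phi$ by zero for $t>1$, and put $\Phi^\tau(t)=\Phi(t+\tau)$. Then
\[
\Phi-\Phi^\tau=\mathcal K(F_01_{\{t>1-\tau\}})+\mathcal KL(\Phi-\Phi^\tau).
\]
Putting the $\ell$-derivative on $F_0$ shows that the first term has $|\cdot|_1$-norm at most $C\tau$. Hence $|\Phi-\Phi^\tau|_1\le C\tau$, and $t\mapsto\psi(t,\cdot)\in\mathcal X$ is Lipschitz.

Since $\mathcal X$ embeds in $L^1(\R)$, the function $\Xi(t,w)=k(t)\int_0^w\psi(t,y)\dd y$ is bounded and uniformly Lipschitz in $t$. Also $\Xi_{ww}$ is bounded. It\^o's formula, applied after mollifying in $t$, bounds $\int_0^1\Xi_w(t,w_t)\dd w_t$ by a constant. The argument for $\rho$ is the same.
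\eof

Let $(w,w^\perp)$ be a planar Brownian motion on $[0,1]$, with its own filtration. For small $\delta,\alpha>0$, define
\[
A=1+\alpha\int_0^1e^{\kappa^2(2t-1)}\rho(w_t)\dd w_t,\qquad
H=1-\delta-\alpha\int_0^1e^{\kappa^2t/2}\psi(t,w_t)\dd w_t .
\]
By Lemma \ref{pde}(iii), we can choose $\alpha$ so that $|A-1|$ and $|H-1+\delta|$ are at most $\delta/4$. Then $H>0$ and $H^2<A$. For a predictable process $s$ with values $\pm1$, and for $y>0$, put
\[
N^s=\exp\Big(\kappa\int_0^1s\dd w-\frac{\kappa^2}2\Big),\qquad U^s(y)=\E\big[y^2A(N^s)^2+2yHN^s\big].
\]

\begin{lemma}\label{tanaka}
For every $y>0$, the supremum $U(y)=\sup_sU^s(y)$ is not attained. It is approached by processes $s$ adapted to $w$ alone.
\end{lemma}

\pf The process $\ell_t=\kappa^{-1}\log y+\int_0^ts\dd w$ is a Brownian motion. The martingales with terminal values $yN^s$ and $(yN^s)^2$ are $e^{\kappa\ell_t-\kappa^2t/2}$ and $e^{2\kappa\ell_t+\kappa^2(1-2t)}$. Computing their covariations with the integrals in $H$ and $A$ gives
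\[
U^s(y)=y^2e^{\kappa^2}+2y(1-\delta)+2\kappa\alpha\,\E\int_0^1s_t\big(\rho e^{2\kappa\ell_t}-\psi e^{\kappa\ell_t}\big)\dd t .
\]
By It\^o's formula for $\Phi(t,\ell_t,w_t)$, the last expectation equals
\[
\Phi(0,\ell_0,0)-\E\int_0^1(|S|-s_tS)(t,\ell_t,w_t)\dd t .
\]
The integrand is nonnegative. Define $s_t=\sgn\ell_{i/k}$ on $(i/k,(i+1)/k]$, recursively in $i$, with $\sgn0=1$. This process is adapted to $w$. Since $\ell$ is always a Brownian motion, Lemma \ref{pde}(i) and (ii) show that the expected integral tends to zero as $k\to\infty$.

A maximizer must therefore satisfy $s=\sgn\ell$ almost everywhere, so that $w=\int\sgn(\ell)\dd\ell$. We rule this out by the classical argument for Tanaka's equation. Let $\tilde\ell$ be $\ell$ reflected after its first zero. Then also $w=\int\sgn(\tilde\ell)\dd\tilde\ell$. Both $(\ell,w^\perp)$ and $(\tilde\ell,w^\perp)$ are planar Brownian motions. Hence $(\ell,w,w^\perp)$ and $(\tilde\ell,w,w^\perp)$ have the same law.

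As $\ell$ is a function of $(w,w^\perp)$, it follows that $\tilde\ell=\ell$. This is impossible, because $\ell$ reaches zero before time $1$ with positive probability.
\eof

On the same space, let $\Gamma(u)=\int_0^1(u\dd w-\kappa|u|\dd t)$ and
\begin{equation}\label{g}
g(z)=\inf_u\E\big[(z+\Gamma(u)-H)^2/A\big].
\end{equation}
The proof of Proposition \ref{smooth} shows that $g$ is convex with a Lipschitz derivative.

\begin{lemma}\label{noatt}
There is $z_0>0$ such that $g'(z)$ has the sign of $z-z_0$. For $z>z_0$, the infimum \eqref{g} is not attained.
\end{lemma}

\pf By Lemma \ref{basic}(iii), $\E[N^s\Gamma(u)]\le0$, with equality if $s=\sgn u$. By \eqref{bsde}, each square integrable functional $\xi$ of $w$ has the form $z_\xi+\Gamma(u)$. Thus $z_\xi\ge\E[N^s\xi]$ for all $s$.

Let $z_0=z_H$, which is positive. Then $g(z_0)=0$, and $g(z)\ge c|z-z_0|^2$ by Lemma \ref{basic}(i). This gives the sign of $g'$.

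Let $z>z_0$ and $y=g'(z)/2>0$. For $s$ adapted to $w$, take $\xi=H+yAN^s$. By convexity,
\[
g(z)-2yz\le g(z_\xi)-2yz_\xi\le\E[y^2A(N^s)^2]-2y\E[N^s\xi]=-U^s(y).
\]
Hence $g(z)\le2yz-U(y)$.

Now take any $u$, and put $s=\sgn u$ and $\zeta=z+\Gamma(u)-H$. We have $\zeta^2/A\ge2yN^s\zeta-y^2A(N^s)^2$. By Lemma \ref{tanaka},
\[
\E[\zeta^2/A]\ge2yz-U^s(y)>2yz-U(y)\ge g(z).
\]
So $u$ is not optimal.
\eof

\noindent\textbf{Proof of Theorem \ref{thN}:} Take $(w_t,w^\perp_t)=W_{2+t}-W_2$. Let $\chi_1=\sgn(W^2_2-W^2_1)$ and $\chi_2=\sgn(W^2_4-W^2_3)$, where $W^2$ is the second component of $W$. Define
\[
\Theta=1+\delta\chi_1,\qquad B=\Theta\,\frac{H+\chi_2\sqrt{A-H^2}}{A},\qquad r=(\log B)1_{(4,5]} .
\]
This rate is predictable, and $|r|\le C\sqrt\delta\le\delta_0$ for small $\delta$. As $B$ is independent of $\F_1$, we have $\lambda=0$ on $[0,1]$. So \eqref{feas} holds. By homogeneity we may take $d=1$.

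Gains on $(3,5]$ are integrals against $W^1$, so they are orthogonal to $L^2(\F_3\vee\sigma(\chi_2))$. Likewise, gains on $(1,2]$ are orthogonal to $L^2(\F_1\vee\sigma(\chi_1))$. Put $C_0=1-\E[H^2/A]$ and
\[
\bar g(z)=\tfrac12g((1+\delta)z)+\tfrac12g((1-\delta)z).
\]
Every strategy satisfies
\begin{equation}\label{chain}
\E(BY_5-1)^2-C_0\ \ge\ \E\big[(\Theta Y_3-H)^2/A\big]\ \ge\ \E g(\Theta Y_2)\ \ge\ \E\bar g(Y_1).
\end{equation}
The first inequality uses orthogonality, together with $\E[B|\F_3]=\Theta H/A$ and $\E[B^2|\F_3]=\Theta^2/A$. The second follows by freezing the path up to time $2$. The third is Jensen's inequality.

Conversely, any strategy on $[0,1]$ can be continued so that the two ends of \eqref{chain} are arbitrarily close. Do not trade on $(1,2]\cup(3,5]$. On $(2,3]$, approximate $\Theta Y_1$ in $L^2$ by a simple variable, and use for each of its values a nearly optimal control of \eqref{g}, divided by $\Theta$.

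Suppose that an optimal strategy exists. Then \eqref{chain} consists of equalities, and $Y_1$ minimizes $\E\bar g(Y_1)$. By Lemma \ref{noatt}, the second equality forces $\Theta Y_2\le z_0$ almost surely. Condition on $\F_1$ and $\chi_1$, which are independent. This gives $(1+\delta)Y_1\le z_0$ almost surely. Hence
\begin{equation}\label{neg}
\bar g'(Y_1)\le\frac{1-\delta}2\,g'\Big(\frac{1-\delta}{1+\delta}z_0\Big)<0 .
\end{equation}

On $[0,1]$ the market is linear. Put $N=\exp(-\mu W^1_1-\mu^2/2)$. Each square integrable function $\xi$ of $W_1^1$ with $\E[N\xi]=0$ is a gain on $[0,1]$. Optimality of $Y_1$ gives $\E[\bar g'(Y_1)\xi]=0$ for all such $\xi$. So $\E[\bar g'(Y_1)|W^1_1]$ is a constant multiple of $N$. This contradicts \eqref{neg}, because $N$ has essential infimum zero.

The last assertion of the theorem follows from Theorem \ref{strong}(i) and (ii).
\eof

\section{Concluding remarks}

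With a random interest rate, strong duality and the description of efficient strategies through a linear market remain valid. Existence holds in the three cases of Theorem \ref{main}, but a uniformly small perturbation of a constant rate can destroy it.

Some questions remain open. (1) In general the process $v$ is specified only implicitly, by \eqref{ric}--\eqref{slack}, and we have shown these conditions to be sufficient only when $X_T\le d$. Is there a usable test beyond the vertex? (2) Does Theorem \ref{thG} hold for the supremum norm on bounded rates? (3) Can existence fail when the stock coefficients are constant in time?

\end{document}
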